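# Well-Founded Propagation for Epistemic Logic Programs with Generators of Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The generator program of Fandinno and Lillo discards candidate worldviews by propagating the consequences of each guess with Fitting's operator, which cannot falsify positive loops. This paper asks whether the well-founded operator can take its place while the generator keeps linear size and gains no stable models. We show that it can. For every ground epistemic program, we construct a disjunction-free program of linear size that has exactly one stable model for each guess, and this model displays exactly the well-founded consequences of the guess. The resulting generator never has more stable models than theirs and can have exponentially fewer. For strict programs, which have no disjunction, only subjective constraints and no objective dependencies of mixed parity, we obtain a linear-size translation whose stable models correspond one-to-one to the worldviews. The bounds concern program size and number of candidates, not solving time.

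## Introduction

In Answer Set Programming (ASP), a problem is described by rules whose stable models are its solutions (Gelfond and Lifschitz 1991). Epistemic logic programs (ELPs) also let a rule ask what holds in all stable models (Gelfond 1994). For instance, the rules

$$
\begin{aligned}
\mathit{reach}(Y)&\leftarrow \mathit{reach}(X),\ \mathit{link}(X,Y),\ \neg \mathit{cut}(X,Y)\\
\mathit{secure}&\leftarrow \mathbf K\neg \mathit{reach}(\mathit{server})
\end{aligned}
$$

declare a system secure when an intruder is known not to reach the server. The solutions of an ELP are called *worldviews*, and deciding their existence is $\Sigma^P_3$-complete (Truszczyński 2011).

Generate-and-test solvers guess the values of the subjective literals with one ASP program and check each guess with another. Fandinno and Lillo (2025) improved these solvers by propagating the consequences of the guess inside the generator. Their propagation rules have linear size, add no stable models, and sometimes certify a worldview without a test. They compute the fixpoint of Fitting (1985), so they cannot conclude that a cycle of hosts is unreachable after all links into it have been cut. The well-founded semantics (Van Gelder, Ross, and Schlipf 1991) does draw this conclusion. Cabalar et al. (2020) approximate it in a preprocessing step, before any guess is made. Can a generator contain the well-founded model of *each* guess and keep the three properties above?

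This calls for an encoding of the well-founded model as a function of the guess. Known encodings of this and related fixpoints are of three main kinds. Those based on *unrolling* repeat the program for each step of the iteration (Bogaerts and Van den Broeck 2015). Those based on *certificates* guess a justification and verify it, usually by attaching numerical levels to atoms (Keinänen and Niemelä 2005; Pelov and Ternovska 2005; Hou, De Cat, and Denecker 2010; Heljanko et al. 2012). Writing levels in binary costs a logarithmic factor. Those based on *doubling* the atoms are linear, but produce all partial stable models and do not single out the well-founded one (Janhunen et al. 2006). Eiter, Nießen, and Soldà (2026) combine guessing with the well-founded semantics by extending the semantics with a choice operator. To our knowledge, no exact ASP encoding of linear size has been given, even one with many stable models per guess.

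In this paper, (i) we give an exact encoding of linear size with one stable model per guess; (ii) we use it to build a generator that keeps the three properties and can exponentially reduce the number of candidates; and (iii) we show that, for strict ELPs with no disjunction and only subjective constraints, it yields a linear-size translation into ASP that needs no tester. The main idea is to store no levels. We order the steps of the well-founded computation so that they follow a walk around a tree, and then verify all comparisons between steps with one acyclicity check.

## Background

We use the notation of Fandinno and Lillo (2025). A program $\Pi$ is a finite set of ground rules

$$a_1\vee\dots\vee a_n\leftarrow L_1,\dots,L_m$$

where each $L_j$ is an *objective literal* $a$, $\neg a$ or $\neg\neg a$, or a *subjective literal* $\mathbf Ka$, $\neg\mathbf Ka$ or $\neg\neg\mathbf Ka$. This is their normal form, to which every ground ELP reduces with linear growth. Body literals of the form $a$ are the *positive body atoms*. A rule with $n=0$ is a *constraint*, and $\{a\}\leftarrow B$ abbreviates $a\leftarrow B,\neg\neg a$.

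The set of atoms of $\Pi$ is $\mathit{At}(\Pi)$. Its size $s(\Pi)$ is the number of rules plus the number of atom occurrences. A program $P$ without subjective literals is *objective*, and $\mathrm{SM}[P]$ is its set of stable models. A set of atoms used as a program stands for a set of facts.

The set $K(\Pi)$ contains a fresh atom $ka$ for each $\mathbf Ka$ in $\Pi$, and $k(M)=M\cap K(\Pi)$. A *guess* is a set $X\subseteq K(\Pi)$. It makes $\mathbf Ka$ true if $ka\in X$ and false otherwise. We obtain the objective program $\Pi^X$ by deleting the rules with a false subjective literal and then all remaining subjective literals. The guess is *correct* if $\mathrm{SM}[\Pi^X]\neq\emptyset$ and

$$X=\{\,ka\in K(\Pi)\mid a\in\textstyle\bigcap\mathrm{SM}[\Pi^X]\,\}.$$

The *worldviews* of $\Pi$ (Gelfond 1994) are the sets $\mathrm{SM}[\Pi^X]$ with $X$ correct. Distinct correct guesses give distinct worldviews.

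An objective program is a *generator program* for $\Pi$ if every correct guess equals $k(M)$ for one of its stable models $M$, and each of its stable models $M$ satisfies $M\cap\mathit{At}(\Pi)\in\mathrm{SM}[\Pi^{k(M)}]$. These stable models are the *candidates*. A solver enumerates them and tests whether $k(M)$ is correct.

The basic generator $G_0(\Pi)$ replaces each $\mathbf Ka$ by $ka$ and adds the rules $\{ka\}$ and $\bot\leftarrow ka,\neg a$. Its stable models are the sets

$$I\cup X\quad\text{with } I\in\mathrm{SM}[\Pi^X]\text{ and } a\in I\text{ for all }ka\in X.\tag{1}$$

## Well-Founded Consequences

Fix a guess $X$ and a pair $(T,F)$ of subsets of $\mathit{At}(\Pi)$. The literals $a$ and $\neg\neg a$ are *true* if $a\in T$ and *false* if $a\in F$. For $\neg a$, the roles of $T$ and $F$ are exchanged. Subjective literals take their value from $X$. A set $U\subseteq\mathit{At}(\Pi)$ is *unfounded* if every rule with a head atom in $U$ has a false body literal or a positive body atom in $U$.

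**Definition 1 (Well-founded consequences).** The *well-founded consequences* $(T_X,F_X)$ of a guess $X$ are the least pair $(T,F)$ such that

- (W1) $a\in T$ whenever some rule with the single head atom $a$ has only true body literals, and
- (W2) every unfounded set is contained in $F$.

Both conditions describe monotone inferences, so the least pair exists. In the absence of disjunction, constraints and literals $\neg\neg a$, it is the usual well-founded model of $\Pi^X$. The standard soundness property holds for all programs.

**Proposition 1.** *Every $I\in\mathrm{SM}[\Pi^X]$ satisfies $T_X\subseteq I$ and $F_X\cap I=\emptyset$.*

The generator $G_1(\Pi)$ of Fandinno and Lillo uses a weaker form of (W2), which puts $a$ in $F$ when every rule with $a$ in its head has a false body literal. (They state their rules for bodies without $\neg\neg a$; we evaluate such literals as above.) It extends each stable model of $G_0(\Pi)$ in a unique way, records the resulting least pair in atoms $\mathit{pka}$ and $\mathit{pkna}$, and imposes $\bot\leftarrow \mathit{pka},\neg ka$ for $ka\in K(\Pi)$. The test is skipped when the pair decides every atom that occurs under $\mathbf K$.

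Doubling is not a satisfactory way to strengthen $G_1$. It can be used for pruning, because the well-founded model is the least partial stable model, but it loses the other properties. Consider

$$p\leftarrow\neg q\qquad q\leftarrow\neg p\qquad\bot\leftarrow\neg\mathbf Kp.$$

This program has no worldview. Its first two rules have three partial stable models. One of them makes $p$ true, so skipping the test would wrongly accept the guess $\{kp\}$. Moreover, each further independent loop of this kind triples the number of partial stable models. The next result avoids both problems.

**Theorem 1.** *From any program $\Pi$, one can construct in linear time an objective program $\mathit{wf}(\Pi)$, without disjunction and of size $O(s(\Pi))$, such that*

1. *its atoms are fresh, except for those of $K(\Pi)$, which occur only in bodies;*
2. *for every guess $X$, the program $\mathit{wf}(\Pi)\cup X$ has exactly one stable model; and*
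3. *for each $a\in\mathit{At}(\Pi)$, this model contains a designated atom $\mathit{wka}$ iff $a\in T_X$, and a designated atom $\mathit{wkna}$ iff $a\in F_X$.*

Since a guess is just an input, the theorem also applies to ordinary normal programs with input atoms: write each input atom $x$ as $\mathbf Kx$. The next two sections give the construction.

## Networks and Schedules

**Networks.** We first express Definition 1 as a greatest fixpoint nested in a least fixpoint, as Hou, De Cat, and Denecker (2010) do for inductive definitions.

**Definition 2 (Network).** A *network* is a finite directed graph without loops or parallel edges. Its edges are called *wires*, and the predecessors of a node are its *inputs*. Each node is a *latch*, a *$\wedge$-gate* or a *$\vee$-gate*, subject to these conditions:

- one latch, the *root* $o$, has no input and is an input of every $\wedge$-gate;
- every other latch $m$ has exactly one input and a *guard* $\gamma(m)$ of the form $\top$, $ka$ or $\neg ka$;
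- no wire joins two $\vee$-gates.

A set of nodes *supports* a $\wedge$-gate if it contains all its inputs, and a $\vee$-gate if it contains at least one. Given a set $S$ of latches, a set $Z$ of gates is *self-supporting over $S$* if $S\cup Z$ supports every gate in $Z$. Such sets are closed under union, and $\nu(S)$ denotes the greatest one. The map $\nu$ is monotone, and $\nu(S)$ contains every gate supported by $S\cup\nu(S)$. The first and third conditions of Definition 2 give $\nu(\emptyset)=\emptyset$.

Given a guess $X$, a set $S$ of latches is *closed* if it contains $o$ and every latch whose guard holds in $X$ and whose input lies in $S\cup\nu(S)$. The *value* of the network under $X$ is $S^*\cup\nu(S^*)$, where $S^*$ is the least closed set.

The network $N(\Pi)$ has the root and the following nodes, for $ka\in K(\Pi)$, $a\in\mathit{At}(\Pi)$ and $r\in\Pi$.

| Node | Kind | Inputs |
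|---|---|---|
| $t_{ka}$ | latch, guard $ka$ | $o$ |
| $f_{ka}$ | latch, guard $\neg ka$ | $o$ |
| $t_a$ | latch, guard $\top$ | $\mathit{head}_a$ |
| $f_a$ | latch, guard $\top$ | $\mathit{unf}_a$ |
| $\mathit{body}_r$ | $\wedge$-gate | $o$, and $t(L)$ for each body literal $L$ of $r$ |
| $\mathit{head}_a$ | $\vee$-gate | $\mathit{body}_r$ for each $r$ with the single head atom $a$ |
| $\mathit{blk}_r$ | $\vee$-gate | $f(L)$ for each body literal $L$ of $r$, and $\mathit{unf}_c$ for each positive body atom $c$ of $r$ |
| $\mathit{unf}_a$ | $\wedge$-gate | $o$, and $\mathit{blk}_r$ for each $r$ with $a$ in its head |

Here $(t(L),f(L))$ is $(t_a,f_a)$ for $L=a$ and $(t_{ka},f_{ka})$ for $L=\mathbf Ka$. Each negation exchanges the two components.

**Lemma 1.** *The value of $N(\Pi)$ under $X$ contains $t_a$ iff $a\in T_X$, and contains $f_a$ iff $a\in F_X$.*

**Schedules.** The value can be computed by adding one latch at a time and recomputing $\nu$. We now single out one order for doing so, which can be described with one bit per wire.

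A set $E$ of wires is *rooted* if the source of each of its wires is reachable from $o$ along $E$. We write $R$ for the set of nodes so reachable. A rooted set is a *tree* if no two of its wires have the same target.

Number the outgoing wires of each node $u$ from $1$ to $\deg(u)$. In a tree, the *address* $\alpha(v)$ of $v\in R$ is the sequence of wire numbers on the path from $o$ to $v$. Addresses are ordered lexicographically, with prefixes first. The *owner* of $v$ is the last latch on this path, possibly $v$ itself.

Let $m_1=o,m_2,\dots,m_q$ be the latches of $R$ in order of address, and let $S_i=\{m_1,\dots,m_i\}$. The *time* $\tau(v)$ is $i$ if the owner of $v$ is $m_i$, and it is $q+1$ if $v\notin R$.

**Definition 3 (Schedule).** A tree is a *schedule* for $X$ if

- (S1) a latch other than $o$ belongs to $R$ iff its input belongs to $R$ and its guard holds in $X$;
- (S2) for $0\le i\le q$, the gates of time at most $i$ are exactly those in $\nu(S_i)$;
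- (S3) if the $j$th wire of $u\in R$ leads to a node $v$ with $\tau(v)=\tau(u)$, then $\alpha(v)\le\alpha(u)j$.

Condition (S2) says that each latch owns the gates that it adds to the greatest fixpoint. Condition (S3) attaches these gates in depth-first order.

**Lemma 2.** *For every network and every guess $X$, there is exactly one schedule. Its set $R$ is the value of the network under $X$.*

Times form a level mapping, in the spirit of Hitzler and Wendt (2005), and the use of canonical levels to obtain a one-to-one translation follows Janhunen (2006). What distinguishes schedules is that their levels are determined by a tree inside the network. This lets us check them without writing them down.

## Encoding Schedules

**Checking the greatest fixpoints.** Condition (S2) involves a fixpoint for each time. All of them can be checked together if we know how the times at the two ends of each wire compare. Given a tree, define the *late* nodes and wires inductively:

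- every latch is late;
- a wire $(u,v)$ is late if $\tau(u)>\tau(v)$, or if $\tau(u)=\tau(v)$ and $u$ is late;
- a $\wedge$-gate is late if some incoming wire is late;
- a $\vee$-gate is late if all incoming wires are late.

Informally, a late gate could not have been added before its time.

**Lemma 3.** *A tree satisfies (S2) iff (a) every gate $v\in R$ is supported by the nodes of time at most $\tau(v)$, and (b) every gate of the network is late.*

**Checking the comparisons.** Let $E$ be rooted. A *labelling* $\lambda$ assigns one of $<$, $=$, $>$ to each wire $(u,v)$ of the network with $u,v\in R$. When $E$ is a tree, $\lambda$ is *truthful* if each label is the actual relation between $\tau(u)$ and $\tau(v)$.

We define a directed graph $H(E,\lambda)$. For each node $v$ of the network, its vertices are the *positions* $[v,0],\dots,[v,\deg(v)+1]$ and the three *pointers* $v^{\downarrow}$, $v^{<}$, $v^{\le}$. Its arcs are:

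- (A1) $[v,j]\to[v,j+1]$, for each node $v$ and $0\le j\le\deg(v)$;
- (A2) $[u,j]\to[v,0]$ and $[v,\deg(v)+1]\to[u,j+1]$, if the $j$th wire of $u$ is $(u,v)\in E$;
- (A3) $[m,0]\to m^{\downarrow}$, $m^{<}\to[m,0]$ and $m^{\le}\to[m,1]$, for each latch $m$;
- (A4) $u^{\downarrow}\to v^{\downarrow}$, $v^{<}\to u^{<}$ and $v^{\le}\to u^{\le}$, if $(u,v)\in E$ and $v$ is a gate;
- (A5) $u^{\downarrow}\to v^{<}$ if $(u,v)$ is labelled $<$; $v^{\downarrow}\to u^{<}$ if it is labelled $>$; and both $u^{\downarrow}\to v^{\le}$ and $v^{\downarrow}\to u^{\le}$ if it is labelled $=$;
- (A6) $[v,0]\to[u,j+1]$, if the $j$th wire of $u$ is $(u,v)$ and is labelled $=$.

Arcs (A1) and (A2) contain a walk around the tree, as in the Euler tour technique of Tarjan and Vishkin (1985). Arcs (A3) and (A4) connect each node to the place of its owner on this walk. A false label then creates a path that leads backwards.

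**Lemma 4.** *The graph $H(E,\lambda)$ is acyclic iff $E$ is a tree, $\lambda$ is truthful and (S3) holds.*

**The program.** The program $\mathit{wf}(\Pi)$ has four layers. Throughout, $e=(u,v)$ ranges over the wires of $N(\Pi)$. The first layer selects a rooted set:

$$
\begin{aligned}
\mathit{on}(o)&\leftarrow\\
\mathit{on}(v)&\leftarrow \mathit{sel}(e)\\
\{\mathit{sel}(e)\}&\leftarrow \mathit{on}(u)&&\text{if $v$ is a gate}\\
\mathit{sel}(e)&\leftarrow \mathit{on}(u),\gamma(v)&&\text{if $v$ is a latch}
\end{aligned}
$$

The second layer labels the wires:

$$
\begin{aligned}
\mathit{lt}(e)&\leftarrow \mathit{on}(u),\mathit{on}(v),\neg \mathit{eq}(e),\neg \mathit{gt}(e)
&\qquad \mathit{lt}(e)&\leftarrow \mathit{on}(u),\neg \mathit{on}(v)\\
\mathit{eq}(e)&\leftarrow \mathit{on}(u),\mathit{on}(v),\neg \mathit{lt}(e),\neg \mathit{gt}(e)
&\mathit{eq}(e)&\leftarrow\neg \mathit{on}(u),\neg \mathit{on}(v)\\
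\mathit{gt}(e)&\leftarrow \mathit{on}(u),\mathit{on}(v),\neg \mathit{lt}(e),\neg \mathit{eq}(e)
&\mathit{gt}(e)&\leftarrow\neg \mathit{on}(u),\mathit{on}(v)
\end{aligned}
$$

The third layer is a standard acyclicity check (Gebser, Janhunen, and Rintanen 2020). Each arc $h$ that (A1)–(A6) may produce has a condition $B_h$. This condition is empty, or is $\mathit{sel}(e)$, or consists of $\mathit{on}(u)$, $\mathit{on}(v)$ and a label atom of $e$. For each such arc $h$ with source $x$, and each vertex $y$ with possible incoming arcs $h_1,\dots,h_p$, we include

$$
\begin{gathered}
\mathit{arc}(h)\leftarrow B_h\qquad
\mathit{ok}(h)\leftarrow\neg \mathit{arc}(h)\qquad
\mathit{ok}(h)\leftarrow \mathit{ok}(x)\\
\mathit{ok}(y)\leftarrow \mathit{ok}(h_1),\dots,\mathit{ok}(h_p)\qquad
\bot\leftarrow\neg \mathit{ok}(y)
\end{gathered}
$$

The fourth layer checks the conditions of Lemma 3. Here $e_1,\dots,e_p$ are the wires into $v$.

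$$
\begin{aligned}
\mathit{late}(v)&\leftarrow&&\text{for each latch $v$}\\
\mathit{late}(e)&\leftarrow \mathit{gt}(e)\\
\mathit{late}(e)&\leftarrow \mathit{eq}(e),\mathit{late}(u)\\
\mathit{late}(v)&\leftarrow \mathit{late}(e)&&\text{if $v$ is a $\wedge$-gate}\\
\bot&\leftarrow \mathit{gt}(e)&&\text{if $v$ is a $\wedge$-gate}\\
\mathit{late}(v)&\leftarrow \mathit{late}(e_1),\dots,\mathit{late}(e_p)&&\text{for each $\vee$-gate $v$}\\
\bot&\leftarrow \mathit{on}(v),\mathit{gt}(e_1),\dots,\mathit{gt}(e_p)&&\text{for each $\vee$-gate $v$}\\
\bot&\leftarrow\neg \mathit{late}(v)&&\text{for each gate $v$}
\end{aligned}
$$

The designated atoms of Theorem 1 are $\mathit{wka}=\mathit{on}(t_a)$ and $\mathit{wkna}=\mathit{on}(f_a)$.

## Generator with Well-Founded Propagation

The following variant of an example of Fandinno and Lillo shows what $G_1$ misses.

**Example 1.** Let $\Pi_n$ consist of $\bot\leftarrow\mathbf Kg$ and, for $1\le i\le n$,

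$$a_i\leftarrow\neg\mathbf Kb_i\qquad b_i\leftarrow\neg a_i\qquad b_i\leftarrow c_i\qquad c_i\leftarrow b_i\qquad g\leftarrow\neg b_i.$$

If a guess omits $kb_i$, then $a_i$ is true, the set $\{b_i,c_i\}$ is unfounded, and $g$ is true. The constraint forbids $kg$, so the guess cannot be correct. The generator $G_1(\Pi_n)$ never makes $b_i$ false and therefore never derives $\mathit{pkg}$. Note that whether the loop is unfounded depends on the guess.

Let $G_2(\Pi)$ consist of $G_0(\Pi)$, the program $\mathit{wf}(\Pi)$, and the constraints

$$\bot\leftarrow \mathit{wka},\neg ka\qquad\text{for }ka\in K(\Pi).\tag{2}$$

**Main Theorem.** *For every program $\Pi$, $G_2(\Pi)$ is a generator program of size $O(s(\Pi))$. Restriction to the atoms of $G_0(\Pi)$ is a bijection from its stable models onto the stable models $I\cup X$ of $G_0(\Pi)$ that satisfy*

$$\{\,ka\in K(\Pi)\mid a\in T_X\,\}\subseteq X.\tag{3}$$

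*Proof.* The size bound follows from Theorem 1. By its first item, the atoms of $G_0(\Pi)$ form a splitting set of $G_0(\Pi)\cup\mathit{wf}(\Pi)$. By its second item and the Splitting Theorem (Lifschitz and Turner 1994), each stable model $I\cup X$ of $G_0(\Pi)$ extends to exactly one stable model of the union, and there are no others. By its third item, the extension satisfies (2) iff (3) holds. This proves the bijection.

By (1), every candidate $M$ then satisfies $M\cap\mathit{At}(\Pi)\in\mathrm{SM}[\Pi^{k(M)}]$. Now let $X$ be correct and pick $I\in\mathrm{SM}[\Pi^X]$. The set $I\cup X$ has the form (1). If $ka\in K(\Pi)$ and $a\in T_X$, then $a$ belongs to every stable model of $\Pi^X$ by Proposition 1, so $ka\in X$. Hence (3) holds, and $X$ is the guess of a candidate. ∎

**Proposition 2.** *The generators $G_1$ and $G_2$ compare as follows.*

1. *$|\mathrm{SM}[G_2(\Pi)]|\le|\mathrm{SM}[G_1(\Pi)]|$ for every program $\Pi$.*
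2. *If $M\in\mathrm{SM}[G_2(\Pi)]$ contains $\mathit{wka}$ or $\mathit{wkna}$ for each $ka\in K(\Pi)$, then $k(M)$ is correct. This criterion accepts every guess for which $G_1$ skips the test.*
3. *The programs of Example 1 have size $O(n)$, and satisfy $|\mathrm{SM}[G_1(\Pi_n)]|=2^n$ and $|\mathrm{SM}[G_2(\Pi_n)]|=1$.*

There is one property of $G_1$ that we do not obtain. Its extension of a stable model of $G_0(\Pi)$ can be computed in linear time. The same statement for $G_2$ would give a linear-time algorithm for the well-founded model. The construction in the proof of Lemma 2 takes $O(|\mathit{At}(\Pi)|)$ rounds of linear time each.

## Strict Programs

Constraints (2) reject a guess that claims too little knowledge. Since $\mathit{wf}(\Pi)$ is exact, it can also reject a guess that claims too much, provided that all cautious consequences are well-founded.

Draw an edge from the head of each rule to the atom of each objective body literal, and mark the edge if the literal is negated.

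**Definition 4 (Strict program).** A program is *strict* if

- it has no disjunction and no literal $\neg\neg a$;
- its constraints contain only subjective literals; and
- any two directed walks with the same start and the same end contain the same number of marked edges modulo two.

Recursion through subjective literals is unrestricted. Positive loops and even negative loops are allowed, so a worldview may contain exponentially many stable models.

**Example 2.** In the following version of the Bomb problem, any subset of $n$ packages may be armed:

$$
\begin{aligned}
\mathit{armed}_i&\leftarrow\neg \mathit{safe}_i&\qquad \mathit{safe}_i&\leftarrow\neg \mathit{armed}_i\\
\mathit{dunk}_i&\leftarrow\neg\mathbf K\,\mathit{skip}_i&\mathit{skip}_i&\leftarrow\neg \mathit{dunk}_i\\
\mathit{danger}&\leftarrow \mathit{armed}_i,\neg \mathit{dunk}_i&\mathit{goal}&\leftarrow\neg \mathit{danger}\\
\bot&\leftarrow\neg\mathbf K\,\mathit{goal}
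\end{aligned}
$$

This program is strict. Each of the $2^n$ plans succeeds when no package is armed, and each survives in both $G_1$ and $G_2$. Only the plan that dunks every package gives a worldview.

Let $\mathit{tr}(\Pi)$ consist of $\mathit{wf}(\Pi)$, the constraints of $\Pi$ with each $\mathbf Ka$ replaced by $ka$, and the following rules for each $ka\in K(\Pi)$:

$$\{ka\}\leftarrow\qquad\quad\bot\leftarrow \mathit{wka},\neg ka\qquad\quad\bot\leftarrow ka,\neg \mathit{wka}.$$

**Theorem 2.** *Let $\Pi$ be strict. Then $\mathit{tr}(\Pi)$ is an objective program without disjunction, of size $O(s(\Pi))$, and $M\mapsto\mathrm{SM}[\Pi^{k(M)}]$ is a bijection from its stable models onto the worldviews of $\Pi$.*

The proof combines Theorem 1 with a theorem of Dung (1992). A polynomial translation already follows from Dung's theorem and unrolling, so the contribution is the linear bound. Manifold programs (Faber and Woltran 2011) and the translation of Bichler, Morak, and Woltran (2020) do not require strictness, but they use a copy of the program for each queried literal.

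Strictness does not make the encoding problem easier. By the next result, any linear translation with the property in Theorem 2 gives a linear encoding of the well-founded models of arbitrary normal programs, with one stable model per input.

**Proposition 3.** *Let $\Pi$ have no disjunction, constraints or literals $\neg\neg a$. There is a strict program $D(\Pi)$ of size $O(s(\Pi))$ with the following property. For each guess $X$ of $\Pi$, exactly one correct guess $X'$ of $D(\Pi)$ satisfies $X'\cap K(\Pi)=X$. For designated atoms $a^0$ and $\bar a$, this guess makes $\mathbf Ka^0$ true iff $a\in T_X$, and $\mathbf K\bar a$ true iff $a\in F_X$.*

## Conclusions

Epistemic propagation can be strengthened from Fitting's operator to the well-founded operator while the generator keeps linear size, a unique propagation for each guess, and a sound criterion for skipping tests. The new generator can have exponentially fewer candidates. On strict programs, the same encoding removes the need for a tester.

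We have not implemented the construction. A solver must search for the schedule, so experiments are needed to learn when the saved tests repay that search. It would also be interesting to know whether schedules give linear encodings for deeper alternations of least and greatest fixpoints.

## References

Bichler, M.; Morak, M.; and Woltran, S. 2020. selp: A Single-Shot Epistemic Logic Program Solver. *Theory and Practice of Logic Programming*, 20(4).

Bogaerts, B.; and Van den Broeck, G. 2015. Knowledge Compilation of Logic Programs Using Approximation Fixpoint Theory. *Theory and Practice of Logic Programming*, 15(4–5).

Cabalar, P.; Fandinno, J.; Garea, J.; Romero, J.; and Schaub, T. 2020. eclingo: A Solver for Epistemic Logic Programs. *Theory and Practice of Logic Programming*, 20.

Dung, P. M. 1992. On the Relations between Stable and Well-Founded Semantics of Logic Programs. *Theoretical Computer Science*, 105(1).

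Eiter, T.; Nießen, T.; and Soldà, D. 2026. SAT Modulo Well-Founded Semantics. In *SAT'26*, LIPIcs 377.

Faber, W.; and Woltran, S. 2011. Manifold Answer-Set Programs and Their Applications. In *Logic Programming, Knowledge Representation, and Nonmonotonic Reasoning*, LNCS 6565.

Fandinno, J.; and Lillo, L. 2025. Solving Epistemic Logic Programs using Generate-and-Test with Propagation. In *AAAI'25*. arXiv:2410.22130.

Fitting, M. 1985. A Kripke-Kleene Semantics for Logic Programs. *Journal of Logic Programming*, 2(4).

Gebser, M.; Janhunen, T.; and Rintanen, J. 2020. Declarative Encodings of Acyclicity Properties. *Journal of Logic and Computation*, 30(4).

Gelfond, M. 1994. Logic Programming and Reasoning with Incomplete Information. *Annals of Mathematics and Artificial Intelligence*, 12(1–2).

Gelfond, M.; and Lifschitz, V. 1991. Classical Negation in Logic Programs and Disjunctive Databases. *New Generation Computing*, 9.

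Heljanko, K.; Keinänen, M.; Lange, M.; and Niemelä, I. 2012. Solving Parity Games by a Reduction to SAT. *Journal of Computer and System Sciences*, 78(2).

Hitzler, P.; and Wendt, M. 2005. A Uniform Approach to Logic Programming Semantics. *Theory and Practice of Logic Programming*, 5(1–2).

Hou, P.; De Cat, B.; and Denecker, M. 2010. FO(FD): Extending Classical Logic with Rule-Based Fixpoint Definitions. *Theory and Practice of Logic Programming*, 10(4–6).

Janhunen, T. 2006. Some (In)translatability Results for Normal Logic Programs and Propositional Theories. *Journal of Applied Non-Classical Logics*, 16(1–2).

Janhunen, T.; Niemelä, I.; Seipel, D.; Simons, P.; and You, J. 2006. Unfolding Partiality and Disjunctions in Stable Model Semantics. *ACM Transactions on Computational Logic*, 7(1).

Keinänen, M.; and Niemelä, I. 2005. Solving Alternating Boolean Equation Systems in Answer Set Programming. In *INAP/WLP'04*, LNCS 3392.

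Lifschitz, V.; and Turner, H. 1994. Splitting a Logic Program. In *ICLP'94*.

Pelov, N.; and Ternovska, E. 2005. Reducing Inductive Definitions to Propositional Satisfiability. In *ICLP'05*.

Tarjan, R. E.; and Vishkin, U. 1985. An Efficient Parallel Biconnectivity Algorithm. *SIAM Journal on Computing*, 14(4).

Truszczyński, M. 2011. Revisiting Epistemic Specifications. In *Logic Programming, Knowledge Representation, and Nonmonotonic Reasoning*, LNCS 6565.

Van Gelder, A.; Ross, K.; and Schlipf, J. 1991. The Well-Founded Semantics for General Logic Programs. *Journal of the ACM*, 38(3).

## Proof of Results

**Proof of Proposition 1.** It suffices to show that $(I,\mathit{At}(\Pi)\setminus I)$ satisfies (W1) and (W2). The first holds because $I$ is a model of $\Pi^X$.

For the second, let $U$ be unfounded for this pair. Take a rule that contributes to the reduct of $\Pi^X$ with respect to $I$ and whose positive body atoms lie in $I\setminus U$. It has no false body literal and no positive body atom in $U$, so it has no head atom in $U$. Since $I$ contains one of its head atoms, so does $I\setminus U$. Thus $I\setminus U$ is a model of the reduct, and the minimality of $I$ gives $U\cap I=\emptyset$. ∎

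**Proof of Lemma 1.** For a pair $(T,F)$, let $S(T,F)$ consist of $o$, the latches $t_{ka}$ and $f_{ka}$ whose guards hold in $X$, the latches $t_a$ with $a\in T$, and the latches $f_a$ with $a\in F$. The least closed set has this form. Write $S=S(T,F)$. A literal $L$ is true iff $t(L)\in S$, and false iff $f(L)\in S$.

All inputs of $\mathit{body}_r$ are latches, so $\mathit{body}_r\in\nu(S)$ iff all body literals of $r$ are true. Hence $\mathit{head}_a\in\nu(S)$ iff the premise of (W1) holds for $a$.

If $Z$ is self-supporting over $S$, then $\{a\mid \mathit{unf}_a\in Z\}$ is unfounded. Conversely, if $U$ is unfounded, then

$$\{\mathit{unf}_a\mid a\in U\}\cup\{\mathit{blk}_r\mid r\text{ has a head atom in }U\}$$

is self-supporting over $S$. Hence $\mathit{unf}_a\in\nu(S)$ iff $a$ belongs to an unfounded set.

It follows that $S(T,F)$ is closed iff $(T,F)$ satisfies (W1) and (W2). Therefore $S^*=S(T_X,F_X)$. ∎

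**Proof of Lemma 2.** *Value.* In a schedule, $R=S_q\cup\nu(S_q)$ by (S2), so $S_q$ is closed by (S1). We show by induction that $S_i\subseteq S^*$. This is clear for $i=1$. The input of $m_{i+1}$ is its parent in the tree, and the owner of this parent is a proper ancestor of $m_{i+1}$. The input thus has time at most $i$ and lies in $S_i\cup\nu(S_i)\subseteq S^*\cup\nu(S^*)$. The guard of $m_{i+1}$ holds by (S1), so $m_{i+1}\in S^*$. Hence $S_q=S^*$.

*Existence.* We grow a tree in rounds, starting from $m_1=o$. At the start of round $i$, its nodes are $S_i\cup\nu(S_{i-1})$. Let $C_i=\nu(S_i)\setminus\nu(S_{i-1})$.

We claim that every gate of $C_i$ is reachable from $m_i$ within $\{m_i\}\cup C_i$. Let $Z$ be the set of those that are not. A gate of $Z$ is supported by $S_i\cup\nu(S_i)$ and has no input in $\{m_i\}\cup(C_i\setminus Z)$. It is therefore supported by $S_{i-1}\cup\nu(S_{i-1})\cup Z$. So $\nu(S_{i-1})\cup Z$ is self-supporting over $S_{i-1}$, which forces $Z=\emptyset$.

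Attach $C_i$ by a depth-first search from $m_i$ within $\{m_i\}\cup C_i$, trying the wires of each node in numerical order. Then call a latch outside the tree *pending* if its guard holds and its input is in the tree. Its only incoming wire determines the address it would receive. If no latch is pending, stop. Otherwise, attach the pending latch of least address as $m_{i+1}$.

A latch pending at the end of round $i$ either was already pending when $m_i$ was chosen or has its input in $\{m_i\}\cup C_i$. In both cases, its address exceeds that of $m_i$. The latches are thus attached in order of address, and the gates of time $i$ are those of $C_i$. This gives (S2). We attach only pending latches and stop only when there are none, which gives (S1). Finally, when a search examines the $j$th wire $(u,v)$ of $u$, either $v$ receives the address $\alpha(u)j$, or it was visited earlier and has a smaller address. This gives (S3).

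*Uniqueness.* An address determines a path in the network, so a tree is determined by its set of addresses. Suppose that two schedules have address sets $A\neq A'$, and use primes for the second schedule. Let $w$ be the least address in their symmetric difference, say $w\in A\setminus A'$. The two sets agree below $w$. Write $w=w_0j$, and let $u$ and $v$ be the endpoints of $w_0$ and $w$. Then $u$ has address $w_0$ in both trees.

If $v$ is a latch, its guard holds by (S1) for the first schedule. By (S1) for the second, $v\in R'$. Its only incoming wire is $(u,v)$, so $w\in A'$, a contradiction.

If $v$ is a gate, let $i=\tau(u)=\tau(v)$. The latches $m_1,\dots,m_i$ have addresses at most $w_0$. They are therefore also the first $i$ latches of the second tree, and $\tau'(u)=i$. Applying (S2) to the first tree gives $v\in\nu(S_i)\setminus\nu(S_{i-1})$, and applying it to the second gives $\tau'(v)=i$. By (S3), $\alpha'(v)\le w$. Since $w\notin A'$, the inequality is strict, so $\alpha'(v)\in A$. Then $v$ has two addresses in the first tree, a contradiction. ∎

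**Proof of Lemma 3.** Let $Z_i$ be the set of gates of time at most $i$.

Assume (a) and (b), and let $0\le i\le q$. By (a), $Z_i$ is self-supporting over $S_i$, so $Z_i\subseteq\nu(S_i)$. Suppose that the inclusion is proper. Fix an order in which the late nodes and wires are derived. Among the gates of greatest time in $\nu(S_i)\setminus Z_i$, let $v$ be the first to be derived.

There is a wire $(u,v)$, derived before $v$, with $u\in S_i\cup\nu(S_i)$. For a $\wedge$-gate, take the wire that made it late. For a $\vee$-gate, take the wire from an input in $S_i\cup\nu(S_i)$. Since this wire is late, $\tau(u)\ge\tau(v)>i$, so $u\in\nu(S_i)\setminus Z_i$. Moreover, either $\tau(u)>\tau(v)$ or $u$ was derived before $v$. Both contradict the choice of $v$. Hence (S2) holds.

Conversely, assume (S2). Then (a) holds because $\nu(S_i)$ is self-supporting over $S_i$. For (b), let $1\le i\le q+1$, and let $Z$ be the set of gates of time $i$ that are not late. A wire into $Z$ that is not late starts at a node of time less than $i$ or at a node of $Z$. Its source thus lies in $S_{i-1}\cup\nu(S_{i-1})\cup Z$. All wires into a $\wedge$-gate of $Z$ are of this kind, and so is some wire into each $\vee$-gate of $Z$. Hence $\nu(S_{i-1})\cup Z$ is self-supporting over $S_{i-1}$. This gives $Z\subseteq\nu(S_{i-1})=Z_{i-1}$, so $Z=\emptyset$. ∎

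**Proof of Lemma 4.** Choose a tree $E_0\subseteq E$ that reaches all of $R$. Define the *tour* of $v\in R$ recursively. It lists $[v,0],\dots,[v,\deg(v)+1]$, and whenever the $j$th wire of $v$ is in $E_0$, the tour of its target is inserted between $[v,j]$ and $[v,j+1]$. By (A1) and (A2), the tour of $o$ is a path of $H=H(E,\lambda)$. It visits each position of each node of $R$ exactly once.

*Case $E\neq E_0$.* Let $(u,v)\in E\setminus E_0$ be the $j$th wire of $u$. The positions $[u,j]$ and $[u,j+1]$ are consecutive on the tour, and neither is $[v,0]$ because $j\ge1$. If $[v,0]$ comes before them, the arc $[u,j]\to[v,0]$ closes a cycle. If it comes after them, the path from $[v,0]$ through $[v,\deg(v)+1]$ to $[u,j+1]$ closes a cycle. So $H$ is cyclic whenever $E$ is not a tree.

*Case $E=E_0$.* The vertices of a node outside $R$ meet only arcs (A1) and (A3), and lie on no cycle. A path that uses only pointers descends the tree through vertices $v^\downarrow$, takes at most one arc (A5), and then ascends the tree. Hence every cycle meets the tour.

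Call a path with at least one arc a *jump* if its ends are on the tour and all its inner vertices are pointers. The tour is a path, and every cycle decomposes into jumps. Therefore $H$ is acyclic iff every jump goes *forward*, that is, ends strictly later on the tour than it starts. Arcs (A1) and (A2) always do. Two other kinds of jumps remain.

A jump through pointers contains exactly one arc (A5), and each arc (A5) lies on exactly one jump. Indeed, let $m$ and $m'$ be the owners of $x$ and $y$. By (A3) and (A4), the jump through $x^\downarrow\to y^{<}$ leads from $[m,0]$ to $[m',0]$, and the jump through $x^\downarrow\to y^{\le}$ leads from $[m,0]$ to $[m',1]$. The tour visits the positions $[v,0]$ in order of address, and visits $[m',1]$ directly after $[m',0]$. So the first jump goes forward iff $\tau(x)<\tau(y)$, and the second iff $\tau(x)\le\tau(y)$. Hence all jumps through pointers go forward iff $\lambda$ is truthful.

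Finally, consider an arc $[v,0]\to[u,j+1]$ of type (A6). If $(u,v)\in E$, the arc goes forward and $\alpha(v)=\alpha(u)j$. Otherwise, no address begins with $\alpha(u)j$. The positions $[z,0]$ before $[u,j+1]$ are then exactly those with $\alpha(z)\le\alpha(u)j$. Hence, for truthful $\lambda$, all arcs (A6) go forward iff (S3) holds. ∎

**Proof of Theorem 1.** The network $N(\Pi)$ has $O(s(\Pi))$ nodes and wires. Each of them contributes a bounded number of vertices and possible arcs to $H$. The number of rules is therefore linear. The only bodies of unbounded length list the incoming wires of a gate or the possible incoming arcs of a vertex, and each list occurs at most twice. So $\mathit{wf}(\Pi)$ has linear size and can be written in linear time. The first item holds by construction.

Fix $X$ and apply the Splitting Theorem layer by layer. The stable models of the first layer together with $X$ correspond one-to-one to the rooted sets $E$ that satisfy (S1), with $\mathit{sel}$ describing $E$ and $\mathit{on}$ describing $R$. The second layer extends each of them once for every labelling $\lambda$. It also gives a forced label to each wire with an end outside $R$.

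Apart from its constraints, the third layer is stratified, so it determines a unique extension. It derives $\mathit{ok}(y)$ iff the vertex $y$ is not reachable from a cycle of $H(E,\lambda)$. Its constraints thus hold iff this graph is acyclic. By Lemma 4, the stable models of the first three layers correspond one-to-one to the trees that satisfy (S1) and (S3), each with its truthful labelling. The forced labels also agree with $\tau$, because the nodes outside $R$ are exactly those of time $q+1$.

Given these labels, the rules for $\mathit{late}$ form a definite program whose least model consists of the late nodes and wires. The constraints $\bot\leftarrow\neg \mathit{late}(v)$ express condition (b) of Lemma 3. The other constraints of the fourth layer express condition (a); note that no wire into a gate outside $R$ satisfies $\mathit{gt}$.

The stable models of $\mathit{wf}(\Pi)\cup X$ therefore correspond one-to-one to the schedules for $X$. By Lemma 2, there is exactly one, and in it $\mathit{on}$ describes the value of $N(\Pi)$. Lemma 1 gives the third item. ∎

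**Proof of Proposition 2.** The pair $(T_X,F_X)$ satisfies the weaker form of (W2), so it contains the pair propagated by $G_1$. Thus every stable model of $G_0(\Pi)$ that satisfies (3) extends to a stable model of $G_1(\Pi)$. The Main Theorem gives the first item.

For the second item, let $M$ extend $I\cup X$, and let $ka\in K(\Pi)$. By assumption, $a\in T_X\cup F_X$. If $ka\in X$, then $a\in I$ by (1). Proposition 1 excludes $a\in F_X$, so $a\in T_X$ and $a$ belongs to every stable model of $\Pi^X$. If $ka\notin X$, then $a\notin T_X$ by (3), so $a\in F_X$ and $a\notin I$. Hence $X$ is correct. If $G_1$ skips the test for a guess, that guess is correct and so belongs to a candidate of $G_2(\Pi)$. The containment above shows that this candidate meets the criterion.

For the third item, a guess containing $kg$ violates the constraint of $\Pi_n$. For each of the other $2^n$ guesses $X$, the program $\Pi_n^X$ has one stable model, and it contains $b_i$ iff $kb_i\in X$. So $G_0(\Pi_n)$ has $2^n$ stable models. In $G_1(\Pi_n)$, the atom $\mathit{pkb}_i$ is derived only if $kb_i\in X$. Neither $b_i$ nor $c_i$ can be made false before the other, so $\mathit{pkg}$ is never derived. All $2^n$ models therefore survive. On the other hand, $g\in T_X$ whenever some $kb_i\notin X$. Only $X=\{kb_1,\dots,kb_n\}$ satisfies (3). ∎

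**Proof of Theorem 2.** We use the following theorem of Dung (1992): a finite strict objective program without constraints has a stable model, and an atom belongs to all its stable models iff it is true in its well-founded model.

The size bound and the absence of disjunction follow from Theorem 1. By the same theorem and splitting, $\mathit{tr}(\Pi)$ has at most one stable model with a given guess $X$. It has one iff $X$ makes no constraint body of $\Pi$ true and

$$X=\{\,ka\in K(\Pi)\mid a\in T_X\,\}.\tag{4}$$

If $X$ makes a constraint body true, then $\Pi^X$ has no stable model and $X$ is not correct. Otherwise, $\Pi^X$ has no constraints. It is strict, since its dependency graph is a subgraph of that of $\Pi$. By Dung's theorem, $\mathrm{SM}[\Pi^X]$ is non-empty and has intersection $T_X$. Hence $X$ is correct iff (4) holds. ∎

**Proof of Proposition 3.** We use the doubling of atoms (Janhunen et al. 2006). For each rule of $\Pi$ and each $i\in\{0,1\}$, the program $D(\Pi)$ contains a copy in which the head and the positive body atoms carry the superscript $i$, the atoms of negated objective literals carry $1-i$, and subjective literals are unchanged. It also contains $a\leftarrow\mathbf Ka$ for each $ka\in K(\Pi)$. Finally, for each $a\in\mathit{At}(\Pi)$ and a fresh atom $z$, it contains

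$$\bar a\leftarrow\neg a^0\qquad\qquad z\leftarrow\mathbf Ka^0,\mathbf K\bar a.$$

Put the atoms $a^0$ on one side and all other atoms on the other. The marked edges are exactly those that change side, so $D(\Pi)$ is strict.

Let $X'$ be a guess of $D(\Pi)$ with $X'\cap K(\Pi)=X$, and iterate (W1) and (W2) in both programs. By induction, $a^0$ and $a^1$ have the same status as $a$ has in $\Pi$ at every stage. For (W1), this holds because corresponding body literals have the same status. For (W2), the two copies of an unfounded set together form an unfounded set, and erasing the superscripts in an unfounded set of copied atoms gives an unfounded set of $\Pi$.

Thus, in the well-founded model of $D(\Pi)^{X'}$, the atom $a^0$ is true iff $a\in T_X$, and $\bar a$ is true iff $a\in F_X$. An original atom $a$ with $ka\in K(\Pi)$ is true iff $ka\in X$. These values depend only on $X$. By (4), applied to $D(\Pi)$, the guess $X'$ is correct iff

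$$X'=X\cup\{ka^0\mid a\in T_X\}\cup\{k\bar a\mid a\in F_X\}.\qquad ∎$$
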